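\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[hidelinks]{hyperref}

\renewcommand\phi\varphi
\newcommand{\NN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Minimum Bases of $M$-Graphs by Gluing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note gives a short, self-contained proof of the minimum base theorem of
  Boldi, Velarde and Makse~\cite{BVM}: a finite graph with labels in an
  arbitrary commutative monoid $M$ has a minimal $M$-fibration, which is unique
  up to an isomorphism of the base. We rewrite the fibration condition as an
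  identity about sets of arcs. The identity shows at once that two bases of the
  same graph can be glued into a common base, and the theorem follows.
  Equitable partitions, partition refinement and the reduction to simple graphs
  are not needed.
\end{abstract}

\section{Introduction and Motivations}

Minimum bases are a central object in the theory of graph fibrations of Boldi
and Vigna~\cite{BV}. Recently, Boldi, Velarde and Makse~\cite{BVM} extended that
theory to graphs whose labels can be added in a commutative monoid $M$. Their
main result~\cite[Theorem~4.1]{BVM} says that the minimum base still exists, and
that both the base and the fibration onto it are unique up to isomorphism.

After two elementary facts on compositions and bijections, their proof has four
steps:
\begin{enumerate}
  \item[(a)] fibrations are translated into equitable partitions of the nodes,
    and back;
  \item[(b)] a refinement process is shown to stop and, by induction, to yield
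    the coarsest equitable partition;
  \item[(c)] prime graphs are shown to have no parallel arcs;
  \item[(d)] a comparison map between two bases is defined on nodes, extended to
    arcs, and checked to be a fibration.
\end{enumerate}

Earlier work suggests two shortcuts. Sequeira, Aguiar and
Hespanha~\cite[Sect.~6]{SAH} prove that the equitable (or balanced) partitions of
a matrix with entries in a commutative monoid are closed under joins. This can
replace (b), but leaves the other steps in place. The same matrices are also the
coalgebras of a monoid-valued functor~\cite{GS}. Colimits of coalgebras are
computed on the underlying sets~\cite{Rut}, so every coalgebra has a smallest
quotient, the wide pushout of all its quotients (see~\cite[Sect.~3]{AMMS}, where
the argument is credited to Gumm); Wi{\ss}mann~\cite[Instance~4.15]{Wis} derives
its uniqueness from ordinary pushouts. A matrix, however, records neither
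parallel arcs nor arcs labelled $0$, and the theorem is sensitive to both
(Example~\ref{ex:matrix}). Besides the general theory, this route therefore needs
a translation like (a), step (c), and the extension to arcs in (d).

\smallskip
The proof given here uses none of (a)--(d). The approaches above measure the
weight that a node receives \emph{from a set of nodes}; we measure the weight it
receives \emph{along a set of arcs}. With this change, two bases can be glued as
they are, nodes and arcs alike, and a one-line computation supplies the labels of
the result. Existence is then obtained by taking a smallest base, and uniqueness
by gluing two prime ones. We never construct a coarsest partition or a quotient
by all fibrations, and we never have to factor one fibration through another.

The idea of proving uniqueness with a pushout comes from the coalgebraic work
just cited, which is the closest to ours; in particular, Lemma~\ref{lem:glue} is
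modelled on the lifting of colimits in~\cite{Rut}. Deducing a unique normal form
from termination and confluence is older still~\cite{New}. Our contribution is the
formulation by sets of arcs, which lets these ideas act directly on $M$-graphs.
The whole proof consists of Proposition~\ref{prop:basic}, Lemma~\ref{lem:glue}
and Theorem~\ref{thm:main}, and it relies on no cited result.

\section{Notations and Preliminaries}

\paragraph{Graphs and morphisms.}
Our terminology is that of~\cite{BVM}. A \emph{graph} $G$ has a finite set $N_G$
of nodes, a finite set $A_G$ of arcs, and source and target maps
$s,t\colon A_G\to N_G$; loops and parallel arcs are allowed. A \emph{morphism}
sends nodes to nodes and arcs to arcs, and commutes with $s$ and $t$. We call it
\emph{epimorphic} when it is onto on both nodes and arcs, and \emph{bijective}
when it is a bijection on both.

\paragraph{Labels.}
Throughout, $(M,\oplus,0)$ is an arbitrary commutative monoid, and empty sums
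equal $0$. An \emph{$M$-graph} is a graph in which each arc $a$ carries a label
$\lambda(a)\in M$, possibly $0$. An \emph{isomorphism} of $M$-graphs is a
label-preserving bijective morphism.

\section{$M$-fibrations and sets of arcs}

For a set $E$ of arcs and a node $x$ of an $M$-graph, let
\[
  w(E,x)=\bigoplus_{a\in E,\ t(a)=x}\lambda(a)
\]
be the weight that $x$ receives along $E$. In this notation, the definition
of~\cite{BVM} reads as follows.

\begin{definition}[$M$-fibration]\label{def:fib}
  A morphism $\phi\colon G\to H$ between $M$-graphs is an \emph{$M$-fibration}
  if $w(\phi^{-1}(b),x)=\lambda(b)$ whenever $b\in A_H$ and $x\in N_G$ satisfy
  $\phi(x)=t(b)$.
\end{definition}

The side condition $\phi(x)=t(b)$ disappears if we use $w$ on both sides.

\begin{proposition}\label{prop:basic}
  \begin{enumerate}
    \item A morphism $\phi\colon G\to H$ is an $M$-fibration if and only if
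      \begin{equation}\label{eq:key}
        w(\phi^{-1}(E),x)=w(E,\phi(x))
        \qquad\text{for all $E\subseteq A_H$ and $x\in N_G$.}
        \tag{$*$}
      \end{equation}
    \item $M$-fibrations are closed under composition, and the bijective ones
      are isomorphisms.
  \end{enumerate}
\end{proposition}
\begin{proof}
  1. Both sides of~\eqref{eq:key} are additive over disjoint unions in $E$, so
  it suffices to consider $E=\{b\}$. If $\phi(x)=t(b)$, then~\eqref{eq:key} is
  the equation of Definition~\ref{def:fib}. Otherwise both sides are empty sums.

  \noindent 2. For $M$-fibrations $\phi$ and $\psi$, applying~\eqref{eq:key}
  twice gives $w(\phi^{-1}(\psi^{-1}(E)),x)=w(E,\psi(\phi(x)))$. If $\phi$ is
  bijective, Definition~\ref{def:fib} with $b=\phi(a)$ and $x=t(a)$ says that
  $\lambda(a)=\lambda(\phi(a))$.
\end{proof}

\section{Minimum base of an $M$-graph}

We first show that any two bases of a graph have a common base.

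\begin{lemma}\label{lem:glue}
  Given epimorphic $M$-fibrations $\phi_i\colon G\to B_i$ ($i=1,2$), there are
  an $M$-graph $Q$ and epimorphic $M$-fibrations $q_i\colon B_i\to Q$ such that
  $q_1\circ\phi_1=q_2\circ\phi_2$.
  \[
    \begin{tikzcd}
      G \arrow[r,"\phi_1"] \arrow[d,"\phi_2"'] & B_1 \arrow[d,"q_1"]\\
      B_2 \arrow[r,"q_2"'] & Q
    \end{tikzcd}
  \]
\end{lemma}
\begin{proof}
  In the disjoint union of $B_1$ and $B_2$, glue $\phi_1(u)$ to $\phi_2(u)$ for
  every node and every arc $u$ of $G$. Glued arcs have glued sources and glued
  targets, so the classes of the generated equivalence relation form a graph
  $Q$. The projections $q_i\colon B_i\to Q$ are morphisms with
  $q_1\circ\phi_1=q_2\circ\phi_2$; call this composite $p$. They are epimorphic,
  since the surjectivity of the $\phi_i$ makes every class meet both $B_1$ and
  $B_2$.

  To label an arc $e$ of $Q$, give each node $y$ of $B_i$ the value
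  $f(y)=w(q_i^{-1}(e),y)$. By~\eqref{eq:key}, for every node $x$ of $G$,
  \[
    f(\phi_1(x))=w(p^{-1}(e),x)=f(\phi_2(x)).
  \]
  Thus glued nodes have equal values, and $f$ is constant on each class. Let
  $\lambda(e)$ be its value on the class $t(e)$. Then
  $w(q_i^{-1}(e),y)=\lambda(e)$ whenever $q_i(y)=t(e)$, so both $q_i$ are
  $M$-fibrations.
\end{proof}

\begin{definition}[Prime $M$-graph and minimal $M$-fibration]
  We call an $M$-graph \emph{($M$-fibration) prime} when the only epimorphic
  $M$-fibrations out of it are isomorphisms. A \emph{minimal} $M$-fibration is
  an epimorphic $M$-fibration onto a prime $M$-graph.
\end{definition}

We can now prove~\cite[Theorem~4.1]{BVM}.

\begin{theorem}\label{thm:main}
  Let $G$ be an $M$-graph. Then:
  \begin{enumerate}
    \item $G$ has a minimal $M$-fibration $\phi\colon G\to B$;
    \item if $\phi_1\colon G\to B_1$ and $\phi_2\colon G\to B_2$ are minimal
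      $M$-fibrations, there is an isomorphism $\chi\colon B_1\to B_2$;
    \item $\chi$ can be chosen so that $\phi_2=\chi\circ\phi_1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  1. Among the epimorphic $M$-fibrations $\phi\colon G\to B$ (the identity is
  one), choose one with $|N_B|+|A_B|$ least. If $\psi\colon B\to H$ is an
  epimorphic $M$-fibration, so is $\psi\circ\phi$, and hence $H$ is no smaller
  than $B$. So $\psi$ is bijective, and it is an isomorphism by
  Proposition~\ref{prop:basic}. Thus $B$ is prime.

  \noindent 2 and 3. Take $q_1$ and $q_2$ from Lemma~\ref{lem:glue}. They are
  isomorphisms because $B_1$ and $B_2$ are prime, and $\chi=q_2^{-1}\circ q_1$
  satisfies $\chi\circ\phi_1=\phi_2$.
\end{proof}

As in~\cite{BVM}, we write $\mu_G\colon G\to\hat G$ for a minimal $M$-fibration
of $G$, and call $\hat G$ the \emph{minimum base}. The proof above does not give
an efficient way to find $\hat G$; for that purpose one should still use
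partition refinement.

\section{Properties of the minimum base and pushouts}

Nothing in this section is needed for Theorem~\ref{thm:main}. We begin with two
consequences of its statement. The first is~\cite[Theorem~5.1]{BVM}; the second
is the counterpart of a known property of coalgebras without proper
quotients~\cite{Rut,Wis}.

\begin{proposition}
  \begin{enumerate}
    \item If $\phi\colon G\to H$ is an epimorphic $M$-fibration, then
      $\hat H\cong\hat G$, and $\mu_G=\psi\circ\phi$ for some epimorphic
      $M$-fibration $\psi$.
    \item If $B$ is prime, any two $M$-fibrations $\alpha_1,\alpha_2\colon G\to B$
      are equal.
  \end{enumerate}
\end{proposition}
\begin{proof}
  1. Since $\mu_H\circ\phi$ is minimal, $\mu_G=\chi\circ\mu_H\circ\phi$ for an
  isomorphism $\chi\colon\hat H\to\hat G$. Take $\psi=\chi\circ\mu_H$.

  \noindent 2. Extend each $\alpha_i$ to the disjoint union $G\sqcup B$ by the
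  identity on $B$. The two extensions are minimal $M$-fibrations, so they differ
  by an isomorphism $\chi\colon B\to B$. Restricting to $B$ shows that $\chi$ is
  the identity, whence $\alpha_1=\alpha_2$.
\end{proof}

Pullbacks of $M$-fibrations may fail to exist~\cite[Example~5.1]{BVM}, which is
one reason why the method of~\cite{BV} could not be followed there. The dual
construction is always available, although the proof of Theorem~\ref{thm:main}
did not use its universal property.

\begin{proposition}
  Any two $M$-fibrations $\phi_i\colon G\to B_i$ have a pushout in the category
  of $M$-graphs and $M$-fibrations.
\end{proposition}
\begin{proof}
  Build $Q$, $q_1$ and $q_2$ as in Lemma~\ref{lem:glue}, where the surjectivity
  of the $\phi_i$ served only to prove that of the $q_i$. Given $M$-fibrations
  $r_i\colon B_i\to K$ with $r_1\circ\phi_1=r_2\circ\phi_2$, there is a unique
  graph morphism $r\colon Q\to K$ with $r\circ q_i=r_i$. Every node of $Q$ has
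  the form $q_i(y)$, and for $E\subseteq A_K$ we have
  \[
    w(r^{-1}(E),q_i(y))=w(r_i^{-1}(E),y)=w(E,r(q_i(y)))
  \]
  by~\eqref{eq:key} for $q_i$ and for $r_i$. Hence $r$ is an $M$-fibration.
\end{proof}

The next two examples show why labels must be allowed to add up, and what is lost
by passing to matrices. In both, $M=(\NN,+,0)$ and $B$ is a single node with two
loops labelled $1$.

\begin{example}
  Lemma~\ref{lem:glue} is false for the standard fibrations of~\cite{BV}, in
  which an arc has exactly one lifting at each node over its target. Let
  $\phi_1\colon B\sqcup B\to B$ be the identity on both copies, and let $\phi_2$
  be the identity on the first copy and exchange the loops on the second. If
  $q_1\circ\phi_1=q_2\circ\phi_2$, then $q_1=q_2$ and this map identifies the two
  loops, so it is not a standard fibration. Our construction gives a single
  loop labelled $2$, onto which $B$ does have an $M$-fibration.
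\end{example}

\begin{example}\label{ex:matrix}
  The matrix of total weights between nodes determines neither primality nor the
  minimum base. The graph $B$ and the single loop labelled $2$ have the same
  $1\times1$ matrix, but only the latter is prime. A node with no arcs and a node
  with one loop labelled $0$ also have the same matrix; both are prime, and they
  are not isomorphic.
\end{example}

\section{Conclusions}

We derived the existence and uniqueness of minimal $M$-fibrations from the
identity~\eqref{eq:key} and one gluing. The argument covers every commutative
monoid, and parallel arcs and zero labels need no separate treatment.

\end{document}
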